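# Peak Error of Edge-Based Dynamic Average Consensus under Link Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large the error of an edge-based dynamic average consensus (DAC) protocol can become when links fail. Every link integrates, without leakage, the same odd $C^1$ function of the disagreement between its endpoints, and this function has positive derivative. A failed link loses its state and restarts from zero. On a connected graph with a cycle, we show that the worst-case gain from the reference signals to the error is finite if and only if the function is linear. For the hyperbolic tangent, with suitable arbitrarily small periodic references, one failure at time $T$ causes an error of order $T$. For linear coupling, the gain under arbitrary switching is at most $1+\sqrt{\tau\lambda_N/\lambda_2}$, where $\tau$ is the number of spanning trees and $\lambda_2,\lambda_N$ are the extreme nonzero Laplacian eigenvalues. Over networks with $N$ agents and at most $m$ links, where $7N\le m\le\binom N2$, the largest linear gain is $(\Theta(m/N))^{N/2}$. This order is attained with constant references, on a network that stays connected and changes slowly, one link at a time.

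## I. Introduction

In DAC, agents use local communication to track the average of their time-varying reference signals [1]. Many protocols depend on a zero-sum condition on their internal states, which a change in the network can destroy. One remedy is to let the states leak [2], [3]. Another is to store them on the links, so that the zero-sum condition holds identically. This edge-based approach appears in the switching-control protocols of George, Freeman and Lynch [4], [5], and in the flow-updating method of distributed computing [6].

Gudeta, Karimoddini and Davoodi [7] proposed edge-based protocols in which each link integrates a hyperbolic tangent of its disagreement. The smooth coupling avoids chattering, and the link states are meant to provide robustness to link failures. Their Lyapunov analysis describes the error between changes of topology. When a link fails, however, its state leaves the estimates of its endpoints, and these estimates jump. The size of the jump is not controlled by the error before the failure, because a circulation of link states around a cycle cancels at every agent. In this paper, we ask how large this hidden circulation can become.

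Several earlier results bear on this question. Niederbrucker, Straková and Gansterer [8] observed that discarding flow variables after a failure sets back a flow-based averaging algorithm, and they modified the algorithm to cancel such flows. Boudourides [9] studies circulations that persist at consensus in a node–edge model.

The closest mathematical work concerns products of projections. Suppose that the coupling is linear, the references are constant, and the protocol converges completely after every switch. The link states then undergo orthogonal projections onto finitely many affine subspaces. Such orbits are bounded by theorems of Aharoni, Duchet and Wajnryb [10] and Meshulam [11], recently extended in [12], [13]. The constants in [11], [12] are built by induction on the dimension or on the number of subspaces. We are not aware of an earlier determination of their growth for networks, or of a result identifying the couplings for which boundedness holds.

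We obtain three results for the protocol defined in Section II.

1. Every nonlinear coupling in our class has infinite peak gain on every connected graph with a cycle (Theorem 1). For the coupling of [7], four agents with constant references and slow periodic switching already suffice (Theorem 2).
2. Linear coupling has a gain bounded in terms of the number of spanning trees, for arbitrary switching and bounded time-varying references (Theorem 3).
3. At every link density $m/N\ge7$, there are graphs on which this bound is attained up to a factor $C^N$, with $C$ an absolute constant (Theorem 4 and Corollary 1).

## II. Mathematical preliminaries and problem formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple connected undirected graph with $N\ge3$ agents and $m$ possible links. Orient the links arbitrarily. The incidence matrix $B$ has $-1$ at the tail and $+1$ at the head of each link. The Laplacian $L=BB^{\mathrm T}$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le N$. Put $M=I-\mathbf 1\mathbf 1^{\mathrm T}/N$. Norms are Euclidean. The coordinate vectors of agent $i$ and link $e$ are $\mathbf e_i$ and $\delta_e$.

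A *circulation* is a vector $w\in\mathbb R^{\mathcal E}$ with $Bw=0$. For $S\subseteq\mathcal E$, we use the following notation:

- $D_S$ is the coordinate projector onto the links of $S$.
- $P_S$ is the orthogonal projector onto the circulations supported in $S$.
- $\tau(S)\ge1$ is the number of maximal spanning forests of $(\mathcal V,S)$, and $\tau=\tau(\mathcal E)$.
- $\lambda_i(S)$ are the Laplacian eigenvalues of $(\mathcal V,S)$.

We call $S$ connected if $(\mathcal V,S)$ is connected. Any $S$ can be extended to a connected subset of $\mathcal E$ by adding links that create no cycle. We call such an extension a *completion* of $S$. It has the same $P_S$ and the same $\tau(S)$.

**Lemma 1** (Kirchhoff; see [14], [15]). *If $S$ is connected, then $\tau(S)=\frac1N\prod_{i\ge2}\lambda_i(S)$. For any $S$ and any link $e$ on a cycle of $S$,*
$$\delta_e^{\mathrm T}P_S\delta_e=\tau(S-e)/\tau(S).$$

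A *switching signal* $F(t)\subseteq\mathcal E$ lists the active links. It is right-continuous and has finitely many switches in bounded intervals. A *coupling* is an odd $C^1$ function $\phi$ with $\phi'>0$, applied componentwise. Given $C^1$ references $z(t)\in\mathbb R^N$, the protocol is
$$
\begin{aligned}
\dot\eta&=-D_{F(t)}\,\phi(B^{\mathrm T}\gamma), & \gamma&=B\eta+z,\\
\eta(t)&=D_{F(t)}\,\eta(t^-)\ \text{ at switches}, & \eta(0)&=0 .
\end{aligned}\tag{1}
$$
Here $\gamma_i$ is agent $i$'s estimate of the average. The state $\eta_e$ is the amount that link $e$ has carried from its tail to its head. The estimation error is
$$\tilde\gamma=\gamma-\tfrac1N\mathbf 1\mathbf 1^{\mathrm T}z=B\eta+Mz .$$
Solutions exist for all time, since $\frac{d}{dt}\frac12\|\tilde\gamma\|^2\le\tilde\gamma^{\mathrm T}M\dot z$ between switches. The failure of link $e$ changes $\tilde\gamma$ by $-\eta_eB\delta_e$, a vector of norm $\sqrt2|\eta_e|$.

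With $\phi(s)=\rho\tanh(cs)$, (1) is the compact form of Algorithm I of [7]. There, each agent sums over its current neighbors only, and every link starts with net state zero. We apply this initialization whenever a link comes up. Theorem 1 does not depend on this restart rule, whereas Theorems 2–4 use it.

**Lemma 2.** *If $\phi$ is linear, then $P_S\eta$ is constant as long as all links of $S$ remain active.*

*Proof.* For $S\subseteq F$ we have $P_SD_F=P_S$ and $P_SB^{\mathrm T}=0$. Apply these identities to the flow and to the jumps in (1). ∎

**Problem 1.** Let $Z=\sup_t\|Mz(t)\|$, and define the *peak gain*
$$\Gamma(\mathcal G,\phi)=\sup\ \|\tilde\gamma(t)\|/Z .$$
The supremum is over all times, all references with $0<Z<\infty$, and all switching signals that are connected at every instant. Determine the couplings for which $\Gamma$ is finite, and find how large it can then be.

If $\mathcal G$ is a tree, no link can fail without disconnecting it. The problem therefore concerns graphs with cycles.

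## III. Robustness analysis of edge-based DAC

### A. Nonlinear coupling

The conservation law of Lemma 2 fails for nonlinear $\phi$. A periodic input can then generate a net circulation, much as periodic driving generates currents in stochastic pumps [16].

**Theorem 1.** *Suppose that $\mathcal G$ contains a cycle and that the coupling $\phi$ is not linear. Then there are a periodic reference $z$, a link $e$ on a cycle, and constants $a,b>0$ with the following properties.*

1. *While all links are active, $\tilde\gamma$ is periodic.*
2. *If the only switch is the failure of $e$ at time $T$, then $\|\tilde\gamma(T)\|\ge aT-b$.*

*In particular, $\Gamma(\mathcal G,\phi)=\infty$. For $\phi(s)=\rho\tanh(cs)$ with $\rho,c>0$, the suprema of $\|z\|$, of $\|\dot z\|$, and of the error before the failure can all be made arbitrarily small.*

*Proof.* We construct $\gamma$ first and then recover $z$. A continuous nonlinear function is not additive, so there are $r,s$ with $\phi(r)+\phi(s)\ne\phi(r+s)$. Let $\chi$ be the signed indicator of a cycle, and let $i,j$ be consecutive agents on it. For $x=r\mathbf e_i+(r+s)\mathbf e_j$,
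$$\chi^{\mathrm T}\phi(B^{\mathrm T}x)=\phi(r)+\phi(s)-\phi(r+s)\neq0 .$$
Choose a smooth $\beta:\mathbb R\to[0,1]$ supported in $(0,1)$, and set
$$v=\int_0^1\phi\big(\beta(t)B^{\mathrm T}x\big)\,dt .$$
If $\beta=1$ on a large enough part of $(0,1)$, then $\chi^{\mathrm T}v\ne0$. Write $v=w+B^{\mathrm T}p$, where $w=P_{\mathcal E}v$ and $p=L^+Bv$. Since $\chi$ is a circulation, $w\ne0$.

Next we cancel the term $B^{\mathrm T}p$. The function $h(\sigma)=\int_0^1\phi(\sigma\beta(t))\,dt$ is odd, continuous and strictly increasing. For large enough $\ell\ge1$ there are thus numbers $\sigma_1,\dots,\sigma_N$ with $\ell h(\sigma_k)=-p_k$.

Define a smooth signal $\gamma$ of period $\Theta=1+N\ell$ by concatenating the pulse $\beta(t)x$ with the $N$ pulses $\sigma_k\beta(t/\ell)\mathbf e_k$. The entries of $B^{\mathrm T}\mathbf e_k$ lie in $\{0,\pm1\}$, so $\phi(uB^{\mathrm T}\mathbf e_k)=\phi(u)B^{\mathrm T}\mathbf e_k$. Hence
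$$\int_0^\Theta\phi(B^{\mathrm T}\gamma)\,dt=v-B^{\mathrm T}p=w .$$

Set $\eta(t)=-\int_0^t\phi(B^{\mathrm T}\gamma)$ and $z=\gamma-B\eta$. These signals solve (1) with all links active, and $\eta(t+\Theta)=\eta(t)-w$. Since $Bw=0$, both $z$ and $\tilde\gamma$ are periodic. Any link with $w_e\ne0$ lies on a cycle and satisfies $|\eta_e(T^-)|\ge|w_e|T/\Theta-O(1)$. This proves the two properties.

For the hyperbolic tangent, $2\phi(u)>\phi(2u)$ for all $u>0$. We may therefore fix any nonzero $\beta$ and take $r=s\downarrow0$. Then $p\to0$, so we can keep $\ell=1$ with $\sigma_k\to0$. It follows that $\gamma$ and $z$ tend to zero in $C^1$. ∎

The references in Theorem 1 can thus satisfy the design condition $\rho>\sup\|\dot z\|_1$ of [7] with any margin. Since $|\dot\eta_e|\le\rho$, the time needed to recover from the failure also grows at least linearly in $T$.

These references were tailored to the coupling. The next result uses constant references and one mobile agent. It also covers Algorithm II of [7] in its $\eta$-form, whose additional term $-\alpha B^{\mathrm T}\dot z$ then vanishes.

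Consider agents $0,1,2,3$, with the triangle on $1,2,3$ active. Agent $0$ is initially linked to agent $1$ only, and it travels around the triangle. At times $T,3T,\dots$ it links to the next agent in cyclic order. At times $2T,4T,\dots$ it drops its older link.

**Theorem 2.** *In this network, let $\phi(s)=\rho\tanh(cs)$ and $z=\frac{4q}3\mathbf e_0$, where $\rho,c,q>0$. There are $J,b,T_0>0$ such that the following holds for every $T\ge T_0$. The error satisfies $\|\tilde\gamma(t)\|\le2q$ for all $t$. However, if the switch at time $(2k+1)T$ is replaced by the failure of a suitable triangle link, the error becomes at least $kJ/6-b$.*

*Proof.* Let $\Psi$ be the sum of the link states along $1\to2\to3\to1$. Consider a handover from agent $i$ to the next agent $j$, and let $l$ be the third agent. Put
$$x=\gamma_0-\gamma_j,\qquad y=\gamma_j-\gamma_l,\qquad v=\gamma_l-\gamma_i .$$
After link $0i$ is dropped,
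$$
\begin{aligned}
\dot x&=-2\phi(x)+\phi(y)+\phi(y+v),\\
\dot y&=\phi(x)-2\phi(y)+\phi(v)-\phi(y+v),\\
\dot v&=\phi(y)-2\phi(v)-\phi(y+v),\\
\dot\Psi&=\phi(y)+\phi(v)-\phi(y+v).
\end{aligned}\tag{2}
$$
The active graph is always connected, and $\phi(s)/s$ is bounded below by a positive constant on bounded sets. So there is $\nu>0$ such that any error of norm at most $2q$ contracts by a factor $\exp(-\nu t)$ or better over a time $t$ without switches.

First take the ideal initial error $q(\mathbf e_0-\mathbf e_i)$, that is, $(x,y,v)=(q,0,q)$. On the faces $x=0$, $y=0$ and $v=0$ of the nonnegative orthant, (2) gives $\dot x\ge0$, $\dot y\ge0$ and $\dot v=0$, respectively. The orthant is therefore invariant. Moreover $\dot y(0)>0$, so $y,v>0$ for small positive times. Since $\phi$ is strictly subadditive on positive arguments,
$$J:=\int_0^\infty\dot\Psi\,dt>0 .$$
This integral is finite by exponential decay. By symmetry, it is the same for all three handovers.

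Now put $\epsilon=2q\exp(-\nu T)$. The constants in $O(\cdot)$ below are independent of $k$ and $T$. Suppose that $\|\tilde\gamma(2kT)\|\le2q$, as holds for $k=0$. Then $\|\tilde\gamma((2k+1)T)\|\le\epsilon$. Adding a link causes no jump, so every link state changes by $O(\epsilon)$ during the following interval.

At the end of that interval, the new link has state $O(\epsilon)$. Since $\tilde\gamma_0$ equals $q$ minus the total amount carried away from agent $0$, the old link carries $q+O(\epsilon)$. Thus
$$\tilde\gamma((2k+2)T)=q(\mathbf e_0-\mathbf e_i)+O(\epsilon).$$
For large $T$ this has norm at most $2q$, which proves the first claim by induction.

By continuous dependence on initial data and dominated convergence, the increment of $\Psi$ over $[(2k+1)T,(2k+3)T]$ tends to $J$ as $T\to\infty$, uniformly in $k$. For large $T$ we obtain $\Psi((2k+1)T)\ge kJ/2-O(1)$. One triangle link has $|\eta_e|\ge|\Psi|/3$, and its failure gives the second claim. ∎

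### B. Linear coupling: an upper bound

For linear coupling, circulations change only at switches, but they can still accumulate over many switches. We bound them with a maximum of quadratic functions, a standard form of Lyapunov function for switched systems. The new ingredient is a choice of offsets inversely proportional to numbers of spanning forests.

**Theorem 3.** *Let $\phi(s)=\kappa s$ with $\kappa>0$. For every switching signal, connected or not, and every reference with $Z<\infty$, the solution of (1) satisfies*
$$\|\eta(t)\|\le Z\sqrt{\tau/\lambda_2}\qquad\text{for all }t\ge0.\tag{3}$$
*Consequently,*
$$\Gamma(\mathcal G,\phi)\le1+\sqrt{\frac{\tau\lambda_N}{\lambda_2}}\le1+\Big(\frac{2m}{N-2}\Big)^{(N-2)/2}.\tag{4}$$

*Proof.* Put $R=Z^2\tau/\lambda_2$ and define
$$V_S(\eta)=\|P_S\eta\|^2+\frac R{\tau(S)},\qquad V(\eta)=\max\Big\{\|\eta\|^2,\ \max_{S\subseteq\mathcal E}V_S(\eta)\Big\}.$$
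We show that $V$ never increases along (1).

*Step 1: inactive links can be omitted from the maximum.* Suppose that $V_S(\eta)\ge\|\eta\|^2$, or equivalently
$$\|(I-P_S)\eta\|^2\le R/\tau(S).\tag{5}$$
Let $e\in S$ satisfy $\eta_e=0$. We claim that $V_{S-e}(\eta)\ge V_S(\eta)$. If $e$ lies on no cycle of $S$, the two values are equal.

Otherwise put $u=P_S\delta_e$. By Lemma 1, $p:=\|u\|^2=\tau(S-e)/\tau(S)$. The circulations in $S-e$ are exactly the circulations in $S$ orthogonal to $u$, so $P_{S-e}=P_S-uu^{\mathrm T}/p$. Since $\eta_e=0$,
$$u^{\mathrm T}\eta=-\big((I-P_S)\delta_e\big)^{\mathrm T}(I-P_S)\eta .$$
The Cauchy–Schwarz inequality and (5) give $(u^{\mathrm T}\eta)^2\le(1-p)R/\tau(S)$. Therefore
$$V_{S-e}(\eta)-V_S(\eta)=-\frac{(u^{\mathrm T}\eta)^2}{p}+\frac{1-p}{p}\,\frac R{\tau(S)}\ge0 .$$

The set $S-e$ again satisfies (5), so the argument can be repeated. For every $\eta$ supported in a set $F$, we conclude that
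$$V(\eta)=\max\Big\{\|\eta\|^2,\ \max_{S\subseteq F}V_S(\eta)\Big\}.\tag{6}$$

*Step 2: switches.* Let $F$ be the new active set. Then $\|D_F\eta\|\le\|\eta\|$, and $V_S(D_F\eta)=V_S(\eta)$ for $S\subseteq F$. Applying (6) to $D_F\eta$ gives $V(D_F\eta)\le V(\eta)$.

*Step 3: intervals between switches.* Let $F$ be the active set. By Lemma 2, every $V_S$ in (6) is constant. It suffices to show that $\frac d{dt}\|\eta\|^2\le0$ whenever $\|\eta\|^2>V_F(\eta)$.

Let $F'$ be a completion of $F$. Laplacian eigenvalues do not decrease when links are added, so Lemma 1 gives
$$\frac{\tau(F)}{\lambda_2(F')}=\frac1N\prod_{i\ge3}\lambda_i(F')\le\frac1N\prod_{i\ge3}\lambda_i=\frac\tau{\lambda_2}.$$
The vector $(I-P_F)\eta$ is supported in $F'$ and is orthogonal to the circulations in $F'$. If $\|\eta\|^2>V_F(\eta)$, it follows that
$$\|B\eta\|^2\ge\lambda_2(F')\,\|(I-P_F)\eta\|^2>\lambda_2(F')\frac R{\tau(F)}\ge Z^2 .$$
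Hence
$$\frac d{dt}\|\eta\|^2=-2\kappa\,(B\eta)^{\mathrm T}(B\eta+Mz)\le-2\kappa\|B\eta\|\big(\|B\eta\|-Z\big)\le0 .$$

The three steps give $\|\eta(t)\|^2\le V(\eta(t))\le V(0)=R$, which is (3). The first inequality in (4) follows from $\|\tilde\gamma\|\le\sqrt{\lambda_N}\|\eta\|+Z$. For the second, note that $\tau\lambda_N/\lambda_2\le\prod_{i\ge3}\lambda_i$ and $\sum_i\lambda_i=2m$, and apply the arithmetic–geometric mean inequality. ∎

Theorems 1 and 3 answer the first part of Problem 1: on a graph with a cycle, the peak gain is finite exactly when the coupling is linear.

### C. Linear coupling: a lower bound

We now show that the growth allowed by (4) does occur. Let $\mathcal G_{N,d}$ be the graph on $\{1,\dots,N\}$ in which distinct agents $i,j$ are linked if $|i-j|\le d$ or if one of them is $N$. It has at most $(d+1)N$ links, and $\mathcal G_{N,N}$ is the complete graph $K_N$.

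**Theorem 4.** *Let $\phi(s)=\kappa s$ with $\kappa>0$, and let $N\ge12$, $6\le d\le N$ and $c_0=5\cdot10^{-7}$. On $\mathcal G_{N,d}$, take the constant reference $z=\mathbf e_N-\mathbf e_1$. There is a finite sequence of connected active sets, each differing from the preceding one in a single link, with the following property. If every set is held for a sufficiently long time, then the error just after the last switch satisfies*
$$\|\tilde\gamma\|\ge(c_0d)^{N/2}Z .$$

The construction loads bundles of links in series and then reconnects them in parallel. This idea is borrowed from switched-capacitor converters, whose conversion ratios can grow exponentially with the number of components [17]. Here the bundles are reused by all stages. Each stage then needs only one further agent, and it multiplies the circulation by a factor that is typically of order $\sqrt d$.

*Proof.* Let $f_i$ denote the link oriented from $N$ to $i$. Call a state *settled* if $\tilde\gamma=0$, that is, $B\eta=-z$. On a fixed connected active set, $\tilde\gamma$ decays exponentially and $\eta$ converges to a settled state. Until Step 5, we pass to this limit after every switch.

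*Step 1: moves.* To pass from a connected set $F$ to a connected set $F'$, first add the links of $F'\setminus F$ and then drop those of $F\setminus F'$, one at a time. All intermediate sets are connected, and no link of $F\cap F'$ is dropped.

Adding links does not alter a settled state $\eta$. By Lemma 2, the resulting state $\eta'$ is the unique vector supported in $F'$ with
$$B\eta'=-z,\qquad P_{F'}\eta'=P_{F'}\eta .$$
For a link set $S$ not touching agent $1$, a *move to $S$* means passing to a completion of $S\cup\{f_1\}$. Its effect is
$$\eta'=\delta_{f_1}+P_S\eta.\tag{7}$$

*Step 2: loops.* A *loop* is a cyclic sequence of at least three disjoint sets of agents, with consecutive sets joined by nonempty biregular bipartite layers of links $E_1,\dots,E_r$. Let $u$ be the circulation with forward value $1/|E_j|$ on each link of $E_j$. We say that $yu$ has *current* $y$, and we put
$$\Lambda=\|u\|^2=\sum_j1/|E_j| .$$
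Suppose that $\eta$ has forward value $b_j$ on every link of $E_j$. Then its projection onto the circulations in the loop is $yu$, where
$$y=\frac{b_1+\dots+b_r}{\Lambda}.\tag{8}$$
Indeed, the layer values of $\eta-yu$ sum to zero. On the loop, they are therefore the differences of a potential that is constant on each set of agents. Such differences are orthogonal to all circulations in the loop.

*Step 3: the components.* For $1\le i<N$, put $\mu_i=\min\{i,N-i,d\}$. For $6\le i\le N-6$, put
$$n=n_i=\Big\lfloor\Big(\frac{\mu_i-2}4\Big)^{1/4}\Big\rfloor\ge1,\qquad k=k_i=n^2 .$$
The set $\{i-\mu_i+2,\dots,i-1\}$ excludes agent $1$ and has at least $4n^4$ members. Choose in it disjoint sets $X_1,\dots,X_{2k}$ of size $n$ and $A,A'$ of size $k^2$. We use three link sets, all contained in $\mathcal G_{N,d}$.

- The *series loop* $C_i$ passes through $\{N\},\{i\},X_1,\dots,X_{2k}$, with complete bipartite layers. It has
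$$\Lambda(C_i)=1+\frac2n+\frac{2k-1}k\le4 .$$
- The *parallel loop* $Q_i$ passes through $\{N\},\{i+1\},A,\bigcup_jX_{2j-1},\bigcup_jX_{2j},A'$. Its fourth layer consists of the $k$ complete bundles between $X_{2j-1}$ and $X_{2j}$. Its other layers are complete bipartite. The layer sizes are $1,k^2,k^3n,k^2,k^3n,k^2$, so
$$1<\Lambda(Q_i)\le1+5/k^2 .$$
- The *store* $\Pi_i$ consists of all links of $\mathcal G_{N,d}$ among the agents $i+1,\dots,N$.

The sets $\Pi_i$ and $C_i$ share only agent $N$, and so do $\Pi_{i+1}$ and $Q_i$. For each of these two unions, the projection in (7) acts separately on the two parts.

Agent $i+1$ has at least $\mu_i-2\ge4k^2$ neighbors in $\{i+2,\dots,N-1\}$. Send one unit along $f_{i+1}$ and return it to $N$ evenly through $4k^2$ of these neighbors. This gives a circulation $w$ in $\Pi_i$ with $w^{\mathrm T}P_{\Pi_i}\delta_{f_{i+1}}=1$ and $\|w\|^2=1+1/(2k^2)$. By the Cauchy–Schwarz inequality,
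$$p_i:=\delta_{f_{i+1}}^{\mathrm T}P_{\Pi_i}\delta_{f_{i+1}}\ge\Big(1+\frac1{2k^2}\Big)^{-1}.\tag{9}$$

*Step 4: induction.* Put $a_6=1/4$ and $a_{i+1}=k_ia_i/36$. We prove the following for $6\le i\le N-6$.

> $(H_i)$ From any settled state in which $\Pi_i$ is active, there is a finite sequence of switches that drops no link of $\Pi_i$, ends with a move to $\Pi_i\cup C_i$, and leaves a current of at least $a_i$ in $C_i$.

For $i=6$, pass to a completion of the union of $\Pi_6$ and the path $N\to6\to1$. By Step 1, the state is the unit flow along this path plus a circulation in $\Pi_6$. Now move to $\Pi_6\cup C_6$. By (8), the current is $1/\Lambda(C_6)\ge1/4$.

Assume $(H_i)$ for some $i\le N-7$, and start from a settled state in which $\Pi_{i+1}$ is active. Move to $\Pi_i$, and let $x$ be the state of $f_{i+1}$. Perform the following round.

(a) Apply $(H_i)$. By Lemma 2, $P_{\Pi_i}\eta$ is unchanged. By (7), $f_{i+1}$ again has state $x$ at the end. The loop $C_i$ has a current $y\ge a_i$, so every link from $X_{2j-1}$ to $X_{2j}$ has state $y/k$.

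(b) Move to $\Pi_{i+1}\cup Q_i$. Before this move, the layers of $Q_i$ have values $x,0,0,y/k,0,0$. By (8), the new current in $Q_i$ is
$$x_1=\frac{x+y/k}{\Lambda(Q_i)} .$$

(c) Move to $\Pi_i$. Before this move, the restriction of $\eta$ to $\Pi_i$ is $x_1\delta_{f_{i+1}}$ plus a circulation in $\Pi_{i+1}$. That circulation is fixed by $P_{\Pi_i}$ and vanishes on $f_{i+1}$. The new state of $f_{i+1}$ is therefore $x'=p_ix_1$.

Put $\theta=p_i/\Lambda(Q_i)\in(0,1)$. Each round gives $x'\ge\theta(x+a_i/k)$, and (9) implies
$$\frac1\theta\le\Big(1+\frac1{2k^2}\Big)\Big(1+\frac5{k^2}\Big)\le1+\frac8{k^2}.$$
Under repeated rounds, whatever the initial value of $x$,
$$\liminf x\ge\frac{a_i/k}{1/\theta-1}\ge\frac{ka_i}8 .$$
After finitely many rounds we thus have $x\ge ka_i/9$.

Now move to $\Pi_{i+1}\cup C_{i+1}$. Before this move, all links of $C_{i+1}$ other than $f_{i+1}$ have state zero. By (8), the new current is at least $x/4\ge a_{i+1}$. No link of $\Pi_{i+1}$ was dropped, so $(H_{i+1})$ holds.

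*Step 5: the final failure.* Start with all links active, let the state settle, and apply $(H_{N-6})$. Then drop $f_{N-6}$. This link lies on a cycle, so the network stays connected. Since $Z=\sqrt2$, the resulting error is at least $a_{N-6}Z$.

It remains to estimate $a_{N-6}$. For $\mu_i\ge6$ we have $k_i\ge\frac18\sqrt{\mu_i-2}\ge\sqrt{\mu_i}/10$. Also $\mu_i\ge\frac dN\min\{i,N-i\}$, and hence
$$\prod_{i=1}^{N-1}\mu_i\ge\Big(\frac dN\Big)^{N-1}\Big\lfloor\frac N2\Big\rfloor!\,\Big\lfloor\frac{N-1}2\Big\rfloor!\ \ge\Big(\frac d{2N}\Big)^{N-1}(N-1)!\ \ge\Big(\frac d6\Big)^{N-1}.$$
The factors with $i\le5$ or $i\ge N-6$ have product at most $5!\,6!$. Using $d/6\le2^N$ and $12\cdot360^2<1/c_0$, we obtain
$$a_{N-6}\ge\frac{360^{12-N}}{4\sqrt{5!\,6!}}\Big(\frac d6\Big)^{(N-1)/2}\ge2(c_0d)^{N/2}.$$

Finally, the evolution over a holding interval is an affine map, which converges to the settling map as the holding time grows. Only finitely many such maps are composed. For all sufficiently long holding times, the final error is therefore at least half of its limiting value. ∎

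**Corollary 1.** *Let $\phi$ be linear and $7N\le m\le\binom N2$. The maximum of the peak gain over connected graphs with $N$ agents and at most $m$ links satisfies*
$$\Big(\frac{c_0m}{2N}\Big)^{N/2}\le\max_{\mathcal G}\Gamma(\mathcal G,\phi)\le\Big(\frac{3m}N\Big)^{N/2}.$$
*For complete graphs with $N\ge12$,*
$$(c_0N)^{N/2}\le\Gamma(K_N,\phi)\le1+N^{N/2-1}.$$

*Proof.* The upper bounds follow from (4). For $K_N$, use $\tau=N^{N-2}$ and $\lambda_2=\lambda_N$. For the lower bounds, apply Theorem 4 with $d=\lfloor m/N\rfloor-1\ge m/(2N)$ and with $d=N$, respectively. ∎

In particular, $\Gamma(K_N,\phi)=\tau^{1/2-o(1)}$. The exponent of $\tau$ in (4) therefore cannot be lowered, even at the cost of a factor exponential in $N$. The lower bound is asymptotic: we have not optimized $c_0$, and the switching sequence is long and adversarial.

## IV. Worked examples

This section illustrates the results by hand calculation.

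*A triangle.* Index the agents modulo $3$, and let
$$y(t)=\epsilon(\cos t+\cos2t),\qquad y_j(t)=y(t+2\pi j/3),\qquad\gamma_j=\frac{y_j-y_{j-1}}3 .$$
The $y_j$ sum to zero, so $\gamma_j-\gamma_{j+1}=y_j$. With the coupling of [7], the link $j\to j+1$ integrates $\rho\tanh(cy_j)$. The mean of $y^3$ is $3\epsilon^3/4$, so all three link states drift at the same mean rate
$$-\tfrac14\rho c^3\epsilon^3+O(\epsilon^5).$$
This common drift cancels in $B\eta$. The reference $z=\gamma-B\eta$ is therefore periodic and of size $O(\epsilon)$. The estimates show no sign of the drift until a link fails.

With linear coupling, $\tau=\lambda_2=3$, and (3) reads $\|\eta\|\le Z$. This bound is exact. For $z=(1,0,-1)^{\mathrm T}$ and the active path $1,2,3$, we have $\|\eta\|\to\sqrt2=Z$.

*The nine-agent grid of [7].* The Laplacian eigenvalues of the $3\times3$ grid are $0,1,1,2,3,3,4,4,6$, so $\tau=192$. With linear coupling, every pattern of failures and restarts gives
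$$\|\tilde\gamma(t)\|\le\big(1+\sqrt{1152}\big)Z\le35Z .$$
With the hyperbolic tangent, Theorem 1 shows that no such constant exists, for any $\rho,c>0$.

## V. Conclusion

We analyzed the peak error of leak-free edge-based DAC protocols whose links restart from zero. On graphs with cycles, linear coupling is the only odd $C^1$ coupling with positive derivative that has finite peak gain. Its gain is controlled by the square root of the number of spanning trees, and this exponent is sharp on complete graphs. Future work includes the gain of individual sparse graphs such as large grids, random link failures, and links that resume from their previous state.
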